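# Ockham Efficiency Theorems for Stochastic Methods in Each World and at Each Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly and Mayo-Wilson proved that randomized methods cannot improve on Ockham's razor in converging to the truth. Their theorem compares worst cases over complexity classes, lets nature postpone effects without limit, and charges nothing for suspending judgment. We prove short-run theorems in the same model of noise-free data. In every problem, a convergent method minimizes expected errors and retractions *in each world*, among methods at least as accurate once all effects have appeared, exactly when it is stalwart and obeys a strict form of the razor. The remaining results concern problems in which every theory has a more complex rival. They charge for every stage without the truth and give full credit for lucky guesses. Any method whose worst-case time is finite for each timing of the effects is matched or beaten by an Ockham method, in worst-case errors, retractions and time, for all timings at once. If the theory of no effects is admitted, we also find the exact minimax number of retractions at each finite horizon, under any nondecreasing allowance for delay. Ockham methods attain it, and here randomization does help. With a constant integer allowance $d\ge 1$ and horizon $N$, the value is within 1 of $N/(2d+1)$, against $\lfloor N/(d+1)\rfloor$ for deterministic methods.

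## 1 Introduction

Kepler's ellipses, Boyle's law and the conservation of parity were each accepted as the simplest account of the data, and each was later corrected by an effect that had not yet been detected. Scientists know this history and continue to prefer simple theories. A defense of that preference should explain how it helps to find the truth, without assuming that the truth is simple.

Bayesian defenses locate the preference in the prior. Defenses drawn from statistical learning theory concern predictive accuracy (see Sterkenburg 2023). A third approach starts from convergence in the limit (Putnam 1965, Gold 1967) and asks which convergent methods change their minds least often. Schulte (1999) evaluated deterministic methods by minimax and dominance criteria for retractions and convergence time. Kelly (2004) used retractions to justify Ockham's razor, and Luo and Schulte (2006) characterized efficient learners topologically. Later work carries the approach to general topological problems (Genin and Kelly 2019) and to statistical ones (Genin 2018).

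The closest result to ours is the Ockham Efficiency Theorem of Kelly and Mayo-Wilson (2008, Theorem 1; see also 2010). It says that a convergent stochastic method is efficient at every stage, and undominated at every stage, if and only if it always obeys the razor and is *stalwart*, meaning that it keeps its theory while that theory remains simplest. Losses are expected errors, retractions and retraction times, taken in the worst case over each class of worlds of equal complexity.

Three features limit that theorem. Simplicity is used to define the classes over which methods are compared. The lower bounds require nature to hide each effect for as long as the method cares to wait. And a method may suspend judgment for any finite time at no cost. So the following question remains:

> Is Ockham's razor still efficient, and is randomization still useless, when effects appear at fixed times and delay in finding the truth has a price?

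We show that the razor survives and that randomization becomes useful.

- Theorem 1 holds for every problem. It replaces the worst case by a comparison in each world, among methods that are no slower once all effects have appeared.
- Theorem 2 holds when every theory has a more complex rival and worst-case time is finite for each timing of the effects. It counts every stage without the truth, so early lucky guesses are rewarded. The worst case ranges only over *which* effects appear, and not over *when*.
- Theorems 3–5 concern the same problems under a nondecreasing allowance for delay. They give the exact finite-horizon minimax value when the theory of no effects is admitted. When that value is positive, optimality at a single horizon forces the razor, and the chance of announcing at each stage, until the first effect appears.

These results refine the earlier theorem rather than formally contain it. They constrain speed. They select a stricter razor, which agrees with the usual one when the problem is closed under subsets. They also take expectations at the outset, so nature does not see the method's coin flips. Noisy data are not treated.

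Forcing a retraction by withholding effects is the standard argument of the work cited above. Waiting a random time against an adversary who cannot see the coins is familiar from online algorithms (Karlin et al. 1994), and equalizing timing distributions occur in inspection games (Diamond 1982). Filmus et al. (2023) give exact finite-horizon values for randomized prediction mistakes, which is a different loss. We know of no earlier version of the theorems below.

## 2 Stochastic Empirical Inquiry

### 2.1 Empirical Worlds and Theories

The model is that of Kelly and Mayo-Wilson. Fix a countable set $E$ of *effects*. A *problem* is a nonempty family $K$ of finite subsets of $E$. It is *bounded nowhere* if every member is properly included in another, as in curve fitting.

A *world* is a sequence $w=(w_0,w_1,\dots)$ of disjoint subsets of $E$ whose union $S_w$ belongs to $K$. There are countably many worlds. At stage $i$ the *input* is $w|i=(w_0,\dots,w_{i-1})$.

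For an input $e$, write $|e|$ for its length, $S_e$ for the union of its entries, and $e_-$ for $e$ without its last entry. Put $K_e=\{S\in K:S_e\subseteq S\}$. Juxtaposition denotes concatenation, so $e\emptyset^j$ is $e$ followed by $j$ empty entries.

For $S\in K$, the *theory* $T_S$ says that $S_w=S$. It is *refuted* by $e$ if $S\notin K_e$. The theory true in $w$ is $T_w$.

### 2.2 Dates and Blocks

A stage $s\ge1$ is a *date* of $w$ if $w_{s-1}\neq\emptyset$, so that new effects are seen at $s$. Dates of inputs are defined in the same way. Let $t(w)$ be the last date of $w$, or $0$ if there is none.

An input is *fresh* if it is the empty sequence $()$ or its last entry is nonempty. Each input is uniquely of the form $g\emptyset^j$ with $g$ fresh. The inputs $g\emptyset^j$, for $j\ge0$, form the *block* of $g$.

### 2.3 Stochastic Empirical Methods

An *answer* is a theory or the symbol ?. A *method* $M$ is a family of random answers $M_e$, indexed by inputs and defined on one probability space. No independence is assumed. This includes the methods of Kelly and Mayo-Wilson, and it also allows the first answer to be random. A method is *deterministic* if each $M_e$ is constant. Put
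$$q_M(e)=P(M_e=T_{S_e}),$$
where the event is understood to be empty if $S_e\notin K$.

## 3 Methodological Properties

A property holds *before* $f$ if it holds at every proper initial segment of $f$. When no input is mentioned, it is required at all inputs.

### 3.1 Ockham's Razor

The theory $T_S$ is *Ockham* at $e$ if $S$ is the least member of $K_e$ under inclusion. The usual razor permits only that theory or ?.

Say that $M$ is *strictly Ockham* at $e$ if, almost surely, $M_e$ is ?, or $T_{S_e}$, or a theory $T_S$ with $K_e=\{S\}$. Such a method posits no unobserved effects unless the data entail the whole theory. It obeys the usual razor, and the two razors coincide if $K$ is closed under subsets. If $K$ is bounded nowhere, the third option never arises.

### 3.2 Stalwartness

A method is *stalwart* at $e\ne()$ if $P(M_{e_-}=T,\ M_e\ne T)=0$ whenever $T$ is Ockham at $e$. Every method counts as stalwart at $()$.

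### 3.3 Convergence to the Truth

A method is *consistent* if $P(M_{w|i}=T_w)\to1$ in every world. It *converges almost surely* if, in every world, with probability one it answers $T_w$ at all but finitely many stages.

### 3.4 Waiting Methods

Attach to each fresh $g$ with $S_g\in K$ an almost surely finite random *wait* $J_g\in\{0,1,\dots\}$. The corresponding *waiting method* answers $T_{S_g}$ at $g\emptyset^j$ when $j\ge J_g$, and answers ? everywhere else. It is strictly Ockham and converges almost surely. It is also stalwart, since it drops a theory only when a new effect refutes it.

## 4 Efficiency of Empirical Inquiry

### 4.1 Loss Functions

In world $w$, the method $M$

- *errs* at stage $i$ if $M_{w|i}$ is a theory other than $T_w$;
- *retracts* at stage $i+1$ if $M_{w|i}$ is a theory and $M_{w|i+1}\neq M_{w|i}$;
- *misses* at stage $i$ if $M_{w|i}\ne T_w$.

Let $\epsilon(M,w)$, $\rho(M,w)$ and $\lambda(M,w)$ be the expected numbers of errors, retractions and misses. Thus $\lambda$ measures time without the truth, and it treats suspension like error.

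Let $\operatorname{lag}(M,w)$ be the expected number of misses at stages $i\ge t(w)$. A method is *prompt* if its lag is finite in every world. Prompt methods converge almost surely.

### 4.2 Two Counts

Let $w$ have dates $s_1<\dots<s_k$, and put $s_0=0$. For $j<k$, let $a_j$ be the number of stages $i\in[s_j,s_{j+1})$ at which $M_{w|i}=T_{S_{w|i}}$. Define the bounded random variables
$$a(M,w)=\sum_{j<k}a_j,\qquad b(M,w)=\sum_{j<k}\mathbf 1\{a_j>0\}.$$
Then
$$\mathbb E\,a(M,w)=\sum_{i<t(w)}q_M(w|i),\qquad \mathbb E\,b(M,w)\ge\sum_{j=1}^{k}q_M(w|(s_j-1)).\tag{1}$$

Proposition 1 below shows that $a$ and $b$ are lower bounds on the errors and retractions of a consistent method. For a strictly Ockham, stalwart method the bounds are exact, and both parts of (1) are equalities.

### 4.3 Efficiency and Dominance

Say that $M'$ is *at least as accurate* as $M$ if $P(M'_{w|i}=T_w)\ge P(M_{w|i}=T_w)$ for all $w$ and all $i\ge t(w)$. Equivalently, $q_{M'}\ge q_M$.

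Call $M$ *efficient in each world* if, for every such $M'$ and every $w$,
$$\epsilon(M,w)\le\epsilon(M',w)\quad\text{and}\quad\rho(M,w)\le\rho(M',w).$$

Call $M$ *dominated world by world* if some $M'$ has no greater $\epsilon$, $\rho$ or lag in any world, and has smaller $\epsilon$ or $\rho$ in some world.

### 4.4 General Ockham Efficiency Theorem

**Theorem 1 (Efficiency in each world).** *Let $K$ be any problem and let $M$ be consistent. The following are equivalent:*

1. *$M$ is strictly Ockham and stalwart.*
2. *$M$ is efficient in each world.*

*If $M$ is prompt, they are also equivalent to:*

3. *$M$ is not dominated world by world.*

*Moreover, if $M$ converges almost surely, there is a waiting method $M^*$ on the same probability space with the following property. Almost surely, in every world, $M^*$ makes no more errors than $M$, no more retractions than $M$, and the same number of misses from stage $t(w)$ on.*

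**Proof.** The last assertion is Proposition 3(i).

**Proof of 1 ⇒ 2.** A method at least as accurate as $M$ is consistent. By Proposition 1, its expected errors and retractions are at least the two sums in (1) formed with its own chances. Those sums are at least the sums for $M$, which equal $\epsilon(M,w)$ and $\rho(M,w)$.

**Proof of 2 ⇒ 1.** Let $M'$ answer $T_{S_e}$ when $M$ does, and ? otherwise. It is as accurate as $M$, and it makes exactly $a(M,w)$ errors in $w$. If $M$ is not strictly Ockham, Proposition 2 gives a world with $\epsilon(M,w)>\epsilon(M',w)$.

Let $M''$ be the waiting method whose wait at $g$ is the least $j$ with $M_{g\emptyset^j}=T_{S_g}$. This wait is almost surely finite by consistency. The method $M''$ is at least as accurate as $M$, and it retracts exactly $b(M,w)$ times in $w$. If $M$ is not stalwart, Proposition 2 gives a world with $\rho(M,w)>\rho(M'',w)$.

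**Proof of 1 ⇒ 3.** Let $M$ be prompt, and suppose that $M'$ has no greater $\rho$ or lag in any world. Then $M'$ is prompt. We claim that $q_{M'}=q_M$ on the block of every fresh $g$ for which $S_g$ is a nonmaximal member of $K$.

Use induction on the number of dates of $g$. Choose $S\in K$ properly including $S_g$, fix $j$, and let
$$w=g\,\emptyset^j\,(S\setminus S_g)\,\emptyset^\infty .$$
Apply Proposition 1 and (1) to the inequality $\rho(M',w)\le\rho(M,w)$. The terms from earlier blocks agree, either by induction or because both are zero. Hence $q_{M'}(g\emptyset^j)\le q_M(g\emptyset^j)$ for every $j$. Comparing lags in the world $g\emptyset^\infty$ gives
$$\sum_j\bigl(1-q_{M'}(g\emptyset^j)\bigr)\le\sum_j\bigl(1-q_M(g\emptyset^j)\bigr)<\infty .$$
So equality holds term by term, which proves the claim.

Every term in (1) concerns an input whose effect set is properly included in $S_w$. The sums in (1) are therefore the same for $M$ and $M'$. By Proposition 1, $M'$ has no smaller $\epsilon$ or $\rho$ in any world.

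**Proof of 3 ⇒ 1.** By Proposition 3(i), $M^*$ has the same lag as $M$, and
$$\epsilon(M^*,w)\le\mathbb E\,a(M,w)\le\epsilon(M,w),\qquad \rho(M^*,w)\le\mathbb E\,b(M,w)\le\rho(M,w).$$
If statement 1 fails, Proposition 2 makes one of these inequalities strict in some world. □

Since $M^*$ is better almost surely, the comparison does not depend on one's attitude to risk. Proposition 3(ii) gives a similar comparison for retraction times.

The theorem also yields an average-case razor. Fix any prior that gives every world positive probability, and fix positive prices for errors, retractions and lag. A method that minimizes the expected total price, at a finite value, is prompt and undominated. So it is strictly Ockham and stalwart, however strongly the prior favors complexity.

## 5 Strengthened Ockham Efficiency Theorems

Lag gives no credit for guessing the true theory before its effects appear. We now use $\lambda$, which does. Some assumption on $K$ is then needed. If $K=\{\emptyset,\{x\}\}$, a method that opens with $T_{\{x\}}$ can have no misses in the world where $x$ appears at once, and no Ockham method matches that. **Throughout this section $K$ is bounded nowhere.**

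### 5.1 Timing Classes and Timetables

Let $f$ be fresh and put $t=|f|$. For a finite set $A$ of integers greater than $t$, the *timing class* $W(f,A)$ consists of the worlds extending $f$ whose dates after $t$ are exactly $A$. It is nonempty if and only if $A\neq\emptyset$ or $S_f\in K$, and we consider only nonempty classes.

Put $t_A=\max(A\cup\{t\})$. For $\gamma\in\{\epsilon,\rho,\lambda\}$, define
$$\gamma(M;f,A)=\sup_{w\in W(f,A)}\gamma(M,w).$$
A method is *uniformly prompt* if every $\lambda(M;(),A)$ is finite.

Say that $M'$ *agrees with $M$ before $f$* if their answers on the proper initial segments of $f$ have the same joint law. Say that $M$ is *dominated at $f$* if some such $M'$ satisfies $\gamma(M';f,A)\le\gamma(M;f,A)$ for all $A$ and all three losses, with at least one strict inequality.

A *timetable* $\pi$ from $f$ assigns to each class $W(f,A)$ a law $\pi_A$ on $\{0,1,\dots\}$ with finite mean. Write $J_A$ for a variable with that law. If $S_f\notin K$, put $J_\emptyset=\infty$.

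The *hybrid* $M\star_f\pi$ follows $M$ on inputs that do not extend $f$. On extensions of $f$ it is a waiting method. Its wait at a fresh $g$ with $S_g\in K$ is drawn independently from $\pi_A$, where $A$ is the set of dates of $g$ after $t$. When $f=()$, the hybrid does not depend on $M$ and is called a *timetable method*.

For $A=\{s_1<\dots<s_k\}$, put $s_0=t$, $A_j=\{s_1,\dots,s_j\}$ and $h_j=s_{j+1}-s_j$. With $x_+=\max(x,0)$, define
$$\epsilon_\pi(A)=\sum_{j<k}\mathbb E(h_j-J_{A_j})_+,\qquad \rho_\pi(A)=\sum_{j<k}P(J_{A_j}<h_j),\qquad \lambda_\pi(A)=t_A+\mathbb E J_A .$$
Define also the losses charged to the blocks before $f$:
$$\epsilon_f=\sum_{i<t}q_M(f|i),\qquad \rho_f=\sum_{s\text{ a date of }f}q_M(f|(s-1)).$$

**Theorem 2 (Efficiency with full credit for luck).** *Let $K$ be bounded nowhere.*

1. *For each uniformly prompt $M$ there is a timetable method $O$ such that $\gamma(O;(),A)\le\gamma(M;(),A)$ for all $A$ and all $\gamma\in\{\epsilon,\rho,\lambda\}$.*
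2. *A uniformly prompt method that is not both strictly Ockham and stalwart is dominated at some fresh input.*
3. *No timetable method is dominated at any fresh input.*

Statement 1 passes to every union of timing classes, such as the set of worlds whose effects all appear by stage $N$. It also passes to every average over timings.

**Proof of 1.** Apply Propositions 4 and 6 with $f=()$.

**Proof of 2.** Let $e$ be a shortest input at which either property fails, and write $e=f\emptyset^j$ with $f$ fresh. Then $M$ is strictly Ockham and stalwart before $f$. Take $\pi$ from Proposition 6. By Proposition 4, the hybrid $M\star_f\pi$ has finite losses and is no worse than $M$ in any class $W(f,A)$.

If $M$ is not strictly Ockham at $e$, Proposition 6(iii) shows that the hybrid has strictly smaller $\epsilon$ in every class whose dates in $A$ all exceed $|e|$.

Otherwise $M$ has a positive chance of dropping, at $e$, a theory that is Ockham at $e$. Since $M$ is strictly Ockham at $e_-$, this theory is $T_{S_{e_-}}$. It is unrefuted at $e$, so $S_{e_-}=S_e=S_f\in K$. The class $W(f,\emptyset)$ consists of the single world $f\emptyset^\infty$. There $M$ retracts the truth with positive probability, so its expected retractions exceed $\rho_f$ by Proposition 1. Those of the hybrid equal $\rho_f$.

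**Proof of 3.** Along worlds extending $f$, a timetable method $O$ has the same law as $O\star_f\pi$ for some timetable $\pi$ from $f$. Suppose that $M'$ agrees with $O$ before $f$ and is no worse in any class. Apply Proposition 6 to $M'$. With Proposition 4, this gives a timetable $\pi'$ with $\rho_{\pi'}\le\rho_\pi$ and $\lambda_{\pi'}\le\lambda_\pi$.

We show by induction on $|A|$ that $J'_A$ and $J_A$ have the same law. If $A=\emptyset$ and $S_f\notin K$, both are infinite. Otherwise compare retractions at $A\cup\{t_A+h\}$. The earlier terms cancel by induction, leaving
$$P(J'_A<h)\le P(J_A<h)\qquad(h\ge1).$$
Also $\mathbb EJ'_A\le\mathbb EJ_A<\infty$. Since $\mathbb EJ=\sum_{h\ge1}(1-P(J<h))$, the laws coincide.

Thus $\pi'=\pi$, and by Proposition 6 none of the losses of $M'$ is smaller than the corresponding loss of $O$. □

### 5.2 Finite Horizons

An *allowance* is a nondecreasing function $d:\{0,1,\dots\}\to[0,\infty)$. A method *meets* $d$ if
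$$\lambda(M,w)\le t(w)+d(t(w))\quad\text{for every world }w.$$
By Proposition 6(i), no method can guarantee fewer than $t(w)$ expected misses throughout a timing class. So $d$ measures the avoidable delay that is tolerated.

Fix a horizon $N$. For $0\le t\le N$, put $V(0,t)=0$ and
$$V(n,t)=\min\Bigl\{v\ge0:\ \sum_{s=t+1}^{N}\bigl(1-v+V(n-1,s)\bigr)_+\le d(t)\Bigr\}.\tag{2}$$
For $n\ge1$ and $i\ge t$, put
$$p_{n,t}(i)=\begin{cases}\min\{1,\ V(n,t)-V(n-1,i+1)\}&\text{if } i<N,\\ 1&\text{if } i\ge N.\end{cases}$$
By Proposition 8, $p_{n,t}$ is a distribution function on $\{t,t+1,\dots\}$.

Define a timetable $\pi^n$, from any fresh input, as follows. If $|A|<n$ and $t_A\le N$, then $t_A+J_A$ has distribution function $p_{n-|A|,\,t_A}$. All other waits are zero.

Let $R(n,N)$ be the infimum, over methods meeting $d$, of the supremum of $\rho(M,w)$ over worlds with at most $n$ dates, all at most $N$.

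**Theorem 3 (Exact finite-horizon value).** *Let $K$ be bounded nowhere, let $\emptyset\in K$, and let $d$ be an allowance. Then*
$$R(n,N)=V(n,0),$$
*and the timetable method given by $\pi^n$ attains this value.*

*Among deterministic methods the value is $\min\{n,G(N)\}$. Here $G(N)$ is the greatest $k$ such that the $k$-th iterate of $\phi(t)=t+\lfloor d(t)\rfloor+1$, starting from $0$, is at most $N$.*

**Proof.** The upper bound is Proposition 5. For the lower bound, let $M$ meet $d$ and apply Proposition 6 at $()$. The resulting timetable satisfies $\mathbb EJ_A\le d(t_A)$ and $\rho_\pi(A)\le\rho(M;(),A)$. Proposition 7 supplies a set $A$ of at most $n$ dates, all at most $N$, with $\rho_\pi(A)\ge V(n,0)$.

If $M$ is deterministic, the waits in that timetable are constants, so $J_A\le\lfloor d(t_A)\rfloor$. Use the first $\min\{n,G(N)\}$ of the dates $\phi(0),\phi^2(0),\dots$. Each contributes $1$ to $\rho_\pi$.

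Conversely, wait exactly $\lfloor d(t)\rfloor$ stages in a block that begins at $t$. This method meets $d$, and it retracts only at dates. If it retracts at $u_1<\dots<u_k$, then $u_1\ge\phi(0)$ and $u_{j+1}\ge\phi(u_j)$, because $\phi$ is increasing. So $k\le\min\{n,G(N)\}$ in the worlds considered. □

A single horizon already forces the razor, with retractions as the only quantity minimized. Let $M$ meet $d$. Call it *$(n,N)$-efficient at $f$* if it minimizes the supremum of $\rho$ over worlds that extend $f$ and have at most $n$ further dates, all at most $N$. The minimum is taken over methods that meet $d$ and agree with $M$ before $f$.

**Theorem 4 (Finite-horizon characterization).** *Let $K$ be bounded nowhere and let $M$ meet an allowance $d$. Let $f$ be fresh, with $S_f\in K$ and $t=|f|\le N$. Assume that $M$ is strictly Ockham and stalwart before $f$, and that $M_f$ is almost surely not a refuted theory.*

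1. *The hybrid $M\star_f\pi^n$ is $(n,N)$-efficient at $f$.*
2. *If $V(n,t)>0$ and $M$ is $(n,N)$-efficient at $f$, then $M$ is strictly Ockham and stalwart throughout the block of $f$, and*
$$q_M(f\emptyset^{\,i-t})=p_{n,t}(i)\qquad(i\ge t).$$

When $f=()$, the assumptions about $M$ before and at $f$ are vacuous.

**Proof.** Put $v=V(n,t)$. By Proposition 5, the hybrid meets $d$ and has worst case at most $\rho_f+v$. By Propositions 6 and 7, every competitor has worst case at least $\rho_f+v$. This proves 1.

For 2, say that a theory is *adopted* at a stage if it is the answer at that stage and was not the answer at the preceding stage, if any. Let $\alpha(s)$ be the expected number of adoptions at stages in $[t,s)$ along $f\emptyset^\infty$.

Take $\pi$ from Proposition 6, and fix $s\in(t,N]$. Proposition 7 gives a set $A$ of at most $n$ dates, with least element $s$ and $t_A\le N$, such that $\rho_\pi(A)-\rho_\pi(\{s\})\ge V(n-1,s)$. Proposition 6(iv) and efficiency then give
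$$\alpha(s)\le v-V(n-1,s).\tag{3}$$

Write $q_i=q_M(f\emptyset^{\,i-t})$ and $p_i=p_{n,t}(i)$. The theory $T_{S_f}$ is never answered before stage $t$, so $q_i\le\alpha(i+1)$. Hence $q_i\le p_i$ for all $i\ge t$.

Because $v>0$, Proposition 8 gives $\sum_{i\ge t}(1-p_i)=d(t)$. Because $M$ meets $d$ in $f\emptyset^\infty$, we have $\sum_{i\ge t}(1-q_i)\le d(t)$. Therefore $q_i=p_i$ for all $i\ge t$.

If $p_i=1$, then $M$ almost surely answers $T_{S_f}$ at stage $i$, so both properties hold there.

If $p_i<1$, then (3) gives $\alpha(i+1)=q_i$. The number of adoptions in $[t,i]$ is at least the indicator that $T_{S_f}$ is answered at $i$, and the two have the same mean. So they are equal almost surely. No theory is carried over from stage $t-1$, since it would be refuted at $f$. Thus on $[t,i]$ the method either answers ? throughout, or answers ? until it adopts $T_{S_f}$ and then keeps it. Again both properties hold at stage $i$. □

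### 5.3 The Value of Randomization

For a constant allowance the recursion (2) can be evaluated. Put $c_0=0$ and $c_1=1$. For $n\ge2$, let $c_n>c_{n-1}$ be the solution of
$$c_n-c_{n-1}-c_{n-1}\ln(c_n/c_{n-1})=1 .$$
Thus $c_2\approx3.146$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and define their renewal function
$$m(x)=\sum_{k\ge0}P(U_1+\dots+U_k\le x)\qquad(x\ge0).$$
It is continuous and strictly increasing, and it equals $e^x$ on $[0,1]$.

**Theorem 5.** *Let $K$ be bounded nowhere, let $\emptyset\in K$, and let the allowance be a constant $d>0$.*

1. *For fixed $n\ge1$, as $N\to\infty$,*
$$R(n,N)=n-\frac{c_nd}{N}+o(1/N).$$
*The deterministic value is $n$ as soon as $N\ge n(\lfloor d\rfloor+1)$.*

2. *If $N>d$, then*
$$\frac{N+1}{d+1}\le m\bigl(R(N,N)\bigr)\le\frac Nd .$$

3. *If $d$ is an integer, then*
$$\frac{N-2d}{2d+1}\le R(N,N)\le\frac N{2d+1},$$
*while the deterministic value is $\lfloor N/(d+1)\rfloor$. A single method achieves the upper bound for all $N$: it draws every wait uniformly from $\{0,\dots,2d\}$.*

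**Proof.** The deterministic values follow from Theorem 3. The uniform wait has mean $d$ and satisfies $P(J<h)\le h/(2d+1)$. By Proposition 4, that method meets $d$ and has at most $t(w)/(2d+1)$ expected retractions in each world $w$. Everything else follows from Theorem 3 and Proposition 9. □

By statement 1, the long-run bound of $n$ retractions is the limit of the finite-horizon values. By statement 2, $R(N,N)\to m^{-1}(y)$ when $d\to\infty$ and $N/d\to y>1$. By statement 3, random timing reduces retractions over long horizons by the factor $(2d+1)/(d+1)$, which tends to 2. The optimal methods use chance only to decide *when* to announce the simplest theory.

## 6 Subsidiary Concepts and Lemmas

**Proposition 1.** *Suppose that $P(M_{w|i}=T_w)\to1$ in the world $w$. Then, almost surely:*

- *the number of errors in $w$ is $a(M,w)$ plus the number of stages $i$ at which $M$ answers a false theory other than $T_{S_{w|i}}$;*
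- *the number of retractions in $w$ is at least $b(M,w)$ plus the number of retractions of $T_w$.*

*If $M$ is strictly Ockham and stalwart along $w$, then its errors and retractions almost surely number exactly $a(M,w)$ and $b(M,w)$, and both parts of (1) are equalities.*

**Proof.** The theories $T_{S_{w|s_j}}$ with $j<k$, where defined, are distinct and false. This gives the first assertion.

The hypothesis implies that $M$ almost surely answers $T_w$ infinitely often. So every false theory that it answers is later retracted. Retractions of distinct theories are distinct, which gives the second assertion.

Now let $M$ be strictly Ockham and stalwart along $w$. The only false theory it can answer at $w|i$ is $T_{S_{w|i}}$. Once answered, that theory is kept to the end of its block and dropped at the next date. The method answers $T_w$ only if $S_{w|i}=S_w$ or $K_{w|i}=\{S_w\}$. In either case $T_w$ is Ockham at all later stages, so it is never dropped. □

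**Proposition 2.** *Let $M$ be consistent. If it is not strictly Ockham, then $\epsilon(M,w)>\mathbb E\,a(M,w)$ for some $w$. If it is not stalwart, then $\rho(M,w)>\mathbb E\,b(M,w)$ for some $w$.*

**Proof.** Suppose that $M$ has a positive chance of answering at $e$ a theory $T_S$ with $S\neq S_e$ and $K_e\ne\{S\}$. Choose $S'\in K_e$ different from $S$, and apply Proposition 1 in the world $e\,(S'\setminus S_e)\,\emptyset^\infty$.

Suppose instead that $M$ has a positive chance of dropping $T_S$ at $e$, where $T_S$ is Ockham at $e$. Apply Proposition 1 in the world $e\,(S\setminus S_e)\,\emptyset^\infty$, in which $T_S$ is true. □

For a method $M$ and a fresh $g$ with $S_g\in K$, define
$$J_g(M)=\#\{j\ge0:M_{g\emptyset^j}\ne T_{S_g}\}.$$
Put $J_g(M)=\infty$ if $S_g\notin K$. Suppose that a world passes through the first $h$ inputs of the block of $g$ and then presents a new effect. The term $a_j$ for that block satisfies
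$$a_j\ge(h-J_g(M))_+,\qquad\text{and hence}\qquad \mathbf 1\{a_j>0\}\ge\mathbf 1\{J_g(M)<h\}.\tag{4}$$

## 7 Upper Loss Bounds

**Proposition 3.** *Let $M$ converge almost surely. There are waiting methods $M^*$ and $M^\circ$ such that, almost surely, the following hold in every world $w$.*

*(i) $M^*$ makes at most $a(M,w)$ errors and at most $b(M,w)$ retractions, and so no more of either than $M$. From stage $t(w)$ on, it misses exactly as many times as $M$.*

*(ii) $M^\circ$ errs only when $M$ does. Its retractions can be matched with distinct retractions of $M$ that occur no earlier. It converges at the later of $t(w)$ and the stage at which $M$ converges.*

**Proof.** For (i), use the waits $J_g(M)$, which are almost surely finite when $S_g\in K$. In each block before the last, the errors and retractions of $M^*$ are the right-hand sides of (4). In the last block its misses number $J_g(M)$.

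For (ii), let the wait at $g$ be the least $j$ such that $M_{g\emptyset^{j'}}=T_{S_g}$ for all $j'\ge j$. Then $M^\circ$ answers a theory only when $M$ gives the same answer. If $M^\circ$ retracts a theory at a date $s$, then $M$ held that false theory at stage $s-1$. So $M$ retracts it at $s$ or later. The theories concerned are distinct. The last assertion follows from the choice of wait in the last block. □

These waits depend only on $g$ and on the method's own randomness. They involve no knowledge of future data.

**Proposition 4.** *Let $K$ be bounded nowhere, and let $M$ be strictly Ockham and stalwart before the fresh input $f$. The worst-case expected errors, retractions and misses of $M\star_f\pi$ over $W(f,A)$ are, respectively,*
$$\epsilon_f+\epsilon_\pi(A),\qquad\rho_f+\rho_\pi(A),\qquad\lambda_\pi(A).$$

**Proof.** The hybrid is strictly Ockham and stalwart along every world extending $f$, so Proposition 1 applies. The blocks before $f$ contribute $\epsilon_f$ and $\rho_f$.

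For $j<k$, consider the block that begins at $s_j$. If its effect set is in $K$, it contributes $(h_j-J_{A_j})_+$ errors and $\mathbf 1\{J_{A_j}<h_j\}$ retractions. Otherwise it contributes nothing. Since $K$ is bounded nowhere, the class contains a world in which every block after that of $f$ has its effect set in $K$.

Finally, the hybrid misses at every stage before $t_A$, and then at $J_A$ further stages. □

**Proposition 5.** *Under the hypotheses of Proposition 4, suppose that $M$ meets $d$, or that $f=()$. Suppose also that $S_f\in K$ and $t=|f|\le N$. Then $M\star_f\pi^n$ meets $d$, and $\rho_{\pi^n}(A)\le V(n,t)$ whenever $|A|\le n$ and $t_A\le N$.*

**Proof.** A wait that is not set to zero has some parameters $n'\geq 1$ and $u\le N$. Its mean is
$$\sum_{i\ge u}\bigl(1-p_{n',u}(i)\bigr)=\sum_{s=u+1}^N\bigl(1-V(n',u)+V(n'-1,s)\bigr)_+\le d(u).$$
So the hybrid meets $d$ in worlds extending $f$, by Proposition 4. In all other worlds it follows $M$.

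For the second assertion,
$$P(J_{A_j}<h_j)=p_{n-j,\,s_j}(s_{j+1}-1)\le V(n-j,s_j)-V(n-j-1,s_{j+1}).$$
The sum over $j<k$ telescopes to at most $V(n,t)$. □

## 8 Lower Loss Bounds

The next proposition removes the benefit of luck. By any fixed stage, a method can have given appreciable probability to only finitely many theories. Nature can always move to another one.

**Proposition 6.** *Let $K$ be bounded nowhere. Let $M$ be strictly Ockham and stalwart before the fresh input $f$, and suppose that every $\lambda(M;f,A)$ is finite. There is a timetable $\pi$ from $f$ such that, for every class $W(f,A)$:*

*(i) $\lambda(M;f,A)\ge\lambda_\pi(A)$.*

*(ii) $\rho(M;f,A)\ge\rho_f+\rho_\pi(A)$.*

*(iii) If $e$ is in the block of $f$ and every member of $A$ exceeds $|e|$, then*
$$\epsilon(M;f,A)\ge\epsilon_f+\epsilon_\pi(A)+P\bigl(M_e\notin\{?,T_{S_e}\}\bigr).$$
*In particular, taking $e=f$ gives $\epsilon(M;f,A)\ge\epsilon_f+\epsilon_\pi(A)$.*

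*(iv) If $A$ has least element $s_1$, and $\alpha$ is as in the proof of Theorem 4, then*
$$\rho(M;f,A)\ge\rho_f+\alpha(s_1)+\rho_\pi(A)-\rho_\pi(\{s_1\}).$$

*If $M$ is deterministic, the waits of $\pi$ are constants.*

**Proof.** For each integer $r\ge1$ we define fresh inputs $g^r_A$ of length $t_A$, starting with $g^r_\emptyset=f$.

Given $g^r_A$ and $s>t_A$, let $e'$ be the input of length $s-1$ in the block of $g^r_A$. Infinitely many members of $K$ properly include $S_{e'}$, and
$$\sum_{S\in K}\sum_{i<s}P(M_{e'|i}=T_S)\le s .$$
So we can choose $S\in K$ properly including $S_{e'}$ such that
$$\sum_{i<s}P(M_{e'|i}=T_S)\le1/r.\tag{5}$$
Put $g^r_{A\cup\{s\}}=e'(S\setminus S_{e'})$.

For each nonempty class, $w^r_A=g^r_A\emptyset^\infty$ is a world in $W(f,A)$. It extends each $g^r_{A_j}$. Put $J^r_A=J_{g^r_A}(M)$.

In $w^r_A$, the expected number of true answers before stage $t_A$ is at most $1/r$. For $A\neq\emptyset$ this is (5). For $A=\emptyset$ the number is zero, since $M$ is strictly Ockham before $f$. Hence
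$$\lambda(M;f,A)\ge t_A-1/r+\mathbb EJ^r_A.\tag{6}$$

The means of the $J^r_A$ are therefore bounded in $r$, so their laws are tight. There are countably many sets $A$. By a diagonal argument, along one subsequence of $r$ the law of $J^r_A$ converges to a law $\pi_A$ for every nonempty class. If $S_f\notin K$, then $J^r_\emptyset=\infty$, as the definition of a timetable requires.

Fatou's lemma and (6) give (i), and show that the means are finite. If $M$ is deterministic, the laws are point masses, and so are their limits.

Finite $\lambda$ implies the hypothesis of Proposition 1 in each $w^r_A$. That proposition, with (1) and (4), gives
$$\rho(M,w^r_A)\ge\rho_f+\sum_{j<k}P(J^r_{A_j}<h_j),$$
$$\epsilon(M,w^r_A)\ge\epsilon_f+\sum_{j<k}\mathbb E(h_j-J^r_{A_j})_++P\bigl(M_e\notin\{?,T_{S_e}\}\bigr)-1/r .$$
The term $-1/r$ covers the event that $M_e$ is the true theory. If $A\ne\emptyset$, that event is bounded by (5). If $A=\emptyset$, the true theory is $T_{S_e}$, which is already excluded.

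The terms of both sums are expectations of bounded functions of the waits. Passing to the limit along the subsequence gives (ii) and (iii).

For (iv), work in $w^r_A$. For $1\le j\le k$, let $T_j$ be the theory whose effects are exactly those of $g^r_{A_j}$. Then $T_k$ is true. Almost surely, every adoption of a false theory begins a run of that answer which ends in a retraction, and distinct adoptions give distinct retractions. Count three families of such adoptions.

- Adoptions before stage $t$. Their expected number is $\rho_f$.
- Adoptions in $[t,s_1)$ of theories other than $T_1,\dots,T_k$. By (5), their expected number is at least $\alpha(s_1)-k/r$.
- Adoptions of $T_j$ for $1\le j<k$. By (4), their expected number is at least $\sum_{1\le j<k}P(J^r_{A_j}<h_j)$.

The families are disjoint, because $M$ answers none of the $T_j$ before stage $t$. Adding the three bounds and passing to the limit gives (iv). □

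**Proposition 7.** *Let $\pi$ be a timetable with $\mathbb EJ_A\le d(t_A)$ for every nonempty class. Let $W(f,A)$ be nonempty, with $t_A\le N$. For each $n\geq 0$, some set $B$ obtained by adding at most $n$ dates in $(t_A,N]$ to $A$ satisfies*
$$\rho_\pi(B)-\rho_\pi(A)\ge V(n,t_A).$$

**Proof.** Use induction on $n$. For $n=0$, take $B=A$.

For $n\ge1$, let $v\ge0$ be the maximum of $\rho_\pi(B)-\rho_\pi(A)$ over the finitely many eligible $B$. For each $s\in(t_A,N]$, the induction hypothesis at $A\cup\{s\}$ gives
$$v\ge P(J_A<s-t_A)+V(n-1,s).$$
Therefore
$$d(t_A)\ge\mathbb EJ_A\ge\sum_{s=t_A+1}^N\bigl(1-P(J_A<s-t_A)\bigr)\ge\sum_{s=t_A+1}^N\bigl(1-v+V(n-1,s)\bigr)_+ .$$
By (2), $v\ge V(n,t_A)$. □

## 9 Basic Lemmas

**Proposition 8.** *The minimum in (2) exists, and $0\le V(n,t)\le n$. The function $V$ is nondecreasing in $n$ and nonincreasing in $t$, and it takes the same value for all $n\ge N-t$. If $V(n,t)>0$, the sum in (2) equals $d(t)$ at $v=V(n,t)$.*

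**Proof.** The sum is continuous and nonincreasing in $v$. By induction on $n$, it vanishes at $v=n$. This gives existence, the bounds and the last assertion.

The sum is nondecreasing in each $V(n-1,s)$, so monotonicity in $n$ follows by induction. Raising $t$ removes a nonnegative term and does not lower $d(t)$, which gives monotonicity in $t$.

Finally, $V(n,N)=0$ for all $n$. If $t<N$ and $n\ge N-t$, then $n-1\ge N-s$ for every $s>t$. Constancy for $n\ge N-t$ follows by backward induction on $t$. □

In particular, $V(n,t)\ge V(n-1,i+1)$ for $t\le i<N$, and the right side is nonincreasing in $i$. So $p_{n,t}$ is a distribution function.

**Proposition 9.** *Let the allowance be a constant $d>0$.*

*(i) For fixed $n$, $N\,(n-V(n,0))\to c_nd$ as $N\to\infty$.*

*(ii) If $N>d$, then $(N+1)/(d+1)\le m(V(N,0))\le N/d$.*

*(iii) If $d$ is an integer, then $V(N,0)\ge(N-2d)/(2d+1)$.*

**Proof of (i).** For constant $d$, the value $V(n,t)$ depends only on $n$ and $h=N-t$. Put $u_n(h)=n-V(n,t)\in[0,n]$. Then $u_0=0$, and (2) becomes
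$$u_n(h)=\max\Bigl\{u\le n:\ \sum_{j<h}\bigl(u-u_{n-1}(j)\bigr)_+\le d\Bigr\}.$$

Assume inductively that $j\,u_{n-1}(j)\to cd$, where $c=c_{n-1}$. For $x>c$, dominated convergence gives
$$\frac1d\sum_{j<h}\Bigl(\frac{xd}h-u_{n-1}(j)\Bigr)_+=\int_0^1\Bigl(x-\frac{h\,u_{n-1}(\lfloor hy\rfloor)}d\Bigr)_+dy\ \longrightarrow\ \int_0^1\Bigl(x-\frac cy\Bigr)_+dy .$$
The limit equals $x-c-c\ln(x/c)$, or $x$ if $c=0$. On $(c,\infty)$ it increases strictly from $0$ to $\infty$, and it equals $1$ at $x=c_n$.

So for large $h$, the choice $u=xd/h$ is feasible if $c<x<c_n$ and infeasible if $x>c_n$. Hence $h\,u_n(h)\to c_nd$.

**Proof of (ii).** Let $v_h$ be the common value of $V(n,N-h)$ for $n\ge h$. It does not depend on $N\ge h$, and
$$v_h=\min\Bigl\{v\ge0:\ \sum_{j<h}(1-v+v_j)_+\le d\Bigr\}.\tag{7}$$
The sequence is nondecreasing, with $v_0=0$. It is unbounded, since a finite limit would make the sums at $v=v_h$ tend to infinity.

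Let $H(x)=\#\{h\ge0:v_h\le x\}$. This is finite, and it is zero for $x<0$. For $x\ge0$,
$$\sum_{j<H(x)}(1-x+v_j)_+=\int_{x-1}^x\bigl(H(x)-H(y)\bigr)\,dy=H(x)-\mathbb EH(x-U_1).$$
This sum exceeds $d$, because $v_{H(x)}>x$. Without its last term it is at most $d$, because $v_{H(x)-1}\le x$. The last term is at most $1$. Thus
$$d<H(x)-\mathbb EH(x-U_1)\le d+1\qquad(x\ge0).$$

Iterate these inequalities. The remainder after $k$ steps is at most $H(x)\,P(U_1+\dots+U_k\le x)$, which tends to zero. We obtain
$$d\,m(x)\le H(x)\le(d+1)\,m(x).$$

Since $H(v_N)\ge N+1$, the first inequality of (ii) follows. If $N>d$, then $v_N>0$ by (7). For $0\le x<v_N$ we have $H(x)\le N$, so $m(x)\le N/d$. Letting $x$ increase to $v_N$ gives the second inequality.

**Proof of (iii).** We show that $v_h\ge(h-2d)/(2d+1)$ by induction on $h$. For $h\le2d$ this is trivial. Let $h>2d$ and $v<(h-2d)/(2d+1)$. By the induction hypothesis, the terms of (7) with $j=h-k$, for $1\le k\le2d+1$, sum to more than
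$$\sum_{k=1}^{2d+1}\Bigl(1-\frac k{2d+1}\Bigr)=d .$$
So $v$ is infeasible in (7). □
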